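# How Label Smoothing Coils Representation Geometry: Frequency Selection on Cycle Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

What becomes of the circle that tied embeddings learn on a cycle graph once the labels are smoothed? Quadratic approximations of cross-entropy, and experiments on small cycles, suggest that its spectrum spreads towards the positive semidefinite part of the target. We prove that on long cycles the circle coils instead. With $n$ nodes and smoothing $\epsilon$, the circle remains exactly optimal until $\epsilon\approx 520/n^4$. The embedding then winds twice, three times, and so on, at explicit thresholds. For larger $\epsilon$, its spectrum concentrates around one nonzero frequency, approximately $\min\{(12\epsilon)^{1/4},(\log n)^{-1/2}\}$. Every eigenvalue outside a band around this frequency is exactly zero, so the embedding is orthogonal to the Fiedler vectors of the graph. For fixed $\epsilon$, its rank is at least of order $n^{2/3}$ and at most of order $n/\sqrt{\log n}$. The quadratic prediction is asymptotically correct if and only if $n(1-\epsilon)\to0$.

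## 1 Introduction

Embeddings trained on co-occurrences are commonly understood as factorizations of a matrix built from the data (Levy & Goldberg, 2014; Qiu et al., 2018; Karkada et al., 2025). When the data are translation invariant, this view predicts Fourier features. For the kernels usually considered, the slowest modes have the largest amplitudes, which explains circular representations and the linear decodability of position (Karkada et al., 2026; Storan et al., 2026). Noroozizadeh et al. (2025) likewise trace the *geometric memory* of models trained on graph edges to a bias towards the leading nonconstant eigenvectors of the graph, starting with the Fiedler vectors.

Behnia & Thrampoulidis (2026) examined this picture for the exact cross-entropy (CE) loss on the cycle. They proved that the optimal tied embedding for the sparse random-walk target is a planar circle. With label smoothing (Szegedy et al., 2016), they solved the tied problem numerically. At $n=30$, they observed that the spectrum approaches the positive semidefinite (PSD) part of the target as the smoothing grows.

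This raises a question: **on a long cycle, does the smoothed model still remember the circle?** There are good reasons to expect so. Smoothing multiplies all nonconstant eigenvalues of the target by the same number. In balanced classification with free features, it also leaves the shape of the optimal geometry unchanged (Zhou et al., 2022).

We show that the answer is no, and we identify the geometry that replaces the circle (Table 1). Specifically: (1) Smoothing of order $n^{-4}$ already changes the winding number of the embedding. (2) From there up to almost uniform labels, CE selects a frequency at which the target spectrum has no special feature, and it discards the slow modes exactly. (3) The PSD part of the target is recovered only when $1-\epsilon\ll1/n$.

| Smoothing | Optimal tied geometry as $n\to\infty$ | Result |
|---|---|---|
| $n^4\epsilon$ below a constant $\approx520$ | the circle, rank exactly 2 | Thm. 5.1 |
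| $n^4\epsilon$ a larger constant | coil with finitely many turns | Thm. 5.1 |
| $n^{-4}\ll\epsilon\ll(\log n)^{-2}$ | coil with about $n(12\epsilon)^{1/4}/2\pi$ turns | Thm. 5.2 |
| $\epsilon\in(0,1)$ fixed | coil with about $n/(2\pi\sqrt{\log n})$ turns | Thms. 5.2, 5.4 |
| $1-\epsilon\ll1/n$ | PSD part of the target | Thm. 5.5 |

*Table 1. Regimes of the label-smoothed problem.*

Oscillating representations have other known sources. Gurnee et al. (2026) obtain rippled curves from a limit on the embedding dimension, whereas our dimension is unrestricted. Closest in spirit, Dorrell et al. (2022) argue analytically and by simulation that a norm-constrained code for position prefers an intermediate band of frequencies. Their band is set by two length scales supplied in the objective, while ours emerges from a nearest-neighbour target.

Our proofs start from the circulant reduction and Fourier optimality conditions of Behnia & Thrampoulidis (2026). We test these conditions against positive definite functions, as in linear programming bounds (Delsarte, 1973; Cohn & Kumar, 2007). The limiting condition is a quartic polynomial familiar from wavelength selection in pattern formation (Swift & Hohenberg, 1977).

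## 2 Setup

Let $\mathbf A$ be the adjacency matrix of the cycle on $\mathbb Z_n$, with $n\ge5$. For $\epsilon\in(0,1)$, the target is

$$\mathbf Y_\epsilon=\frac{1-\epsilon}{2}\mathbf A+\frac{\epsilon}{n}\mathbf 1\mathbf 1^\top .$$

The tied model has embeddings $\mathbf W\in\mathbb R^{n\times d}$ and logits $\mathbf L=\mathbf W\mathbf W^\top$. We take $d\ge n$, so minimizing CE over $\mathbf W$ is equivalent to

$$\min_{\mathbf L\succeq0}\ \mathcal L(\mathbf L):=-\sum_{i,j}(\mathbf Y_\epsilon)_{ij}\log\frac{e^{\mathbf L_{ij}}}{\sum_{i'}e^{\mathbf L_{i'j}}}.\tag{1}$$

All limits are taken as $n\to\infty$, and $\epsilon$ may depend on $n$.

**Notation.** We represent $k\in\mathbb Z_n$ in $(-n/2,n/2]$. Let $\theta=2\pi/n$, and let $\Omega=\theta\mathbb Z\cap(-\pi,\pi]$ be the set of frequencies. For an even sequence $h$ on $\mathbb Z_n$, write $\hat h(\omega)=\sum_kh_k\cos k\omega$. The eigenvalue of $\mathbf Y_\epsilon$ at $\omega\ne0$ is $(1-\epsilon)\cos\omega$. The Fiedler vectors are the modes $\omega=\pm\theta$.

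## 3 Preliminaries

The following lemma adapts the reduction of Behnia & Thrampoulidis (2026, Lem. 3.2 and App. A.3) to smoothed targets. App. A.1 contains a short proof.

**Lemma 3.1** (Optimality conditions)**.** *The minimizers of (1) are $\mathbf L^\star+a_0\mathbf 1\mathbf 1^\top$, $a_0\ge0$, for a unique nonzero matrix of the form*

$$\mathbf L^\star_{ij}=\sum_{\omega\in\Omega\setminus\{0\}}a_\omega\cos((i-j)\omega),\qquad a_\omega=a_{-\omega}\ge0 .$$

*Let $p$ be the softmax of column $0$ of $\mathbf L^\star$. For every $\omega\in\Omega\setminus\{0\}$,*

$$\hat p(\omega)\ge(1-\epsilon)\cos\omega,\quad\text{with equality if }a_\omega>0.\tag{2}$$

Let $\mathbf w_i$ be the optimal embeddings after centering. Their Gram matrix is $\mathbf L^\star$, with eigenvalues $na_\omega$. We describe them through

$$t=\sum_{\omega\neq0} a_\omega,\qquad \nu(\omega)=\frac{a_\omega}{t},\qquad \phi_k=\int\cos k\omega\,d\nu,\qquad \psi_k=t(1-\phi_k).$$

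Thus $t=\|\mathbf w_i\|^2$, and the probability measure $\nu$ on $\Omega\setminus\{0\}$ gives the share of variance at each frequency. Nodes $k$ steps apart have cosine similarity $\phi_k$ and squared distance $2\psi_k$.

**Definition 3.2** (Two constants)**.** Let $\beta>0$ be the unique number for which the probability distribution $q_k\propto e^{-\beta k^2/2}$ on $\mathbb Z$ has variance $1$. Set $\kappa=\frac1{24}\big(\sum_kk^4q_k-1\big)>0$.

By Poisson summation, $\beta$ and $\kappa$ are within $10^{-6}$ of $1$ and $1/12$, respectively. The proofs do not use these numerical values.

## 4 Warm-up: Balancing Bending against Norm

We first give a heuristic for the selected frequency. None of the proofs relies on it. For circulant logits, the loss per node is

$$\frac{\mathcal L}{n}=(1-\epsilon)\psi_1+\epsilon t+\log\sum_ke^{-\psi_k}.\tag{3}$$

Smoothing therefore penalizes the squared norm $t$. Without it, the preferred local shape is a straight line with $\psi_k=\beta k^2/2$.

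Now bend this line so that it turns through a small angle $\omega$ per step. Then $t\approx\beta/\omega^2$ and $\psi_k\approx\beta k^2/2-\beta\omega^2k^4/24$. If different turns do not interact and $\epsilon$ is small, (3) becomes

$$\text{const}+\beta\big(\kappa\omega^2+\epsilon/\omega^2\big).\tag{4}$$

The minimum is at $\omega=(\epsilon/\kappa)^{1/4}$. The coil cannot tighten indefinitely, because the sum in (3) is at least $ne^{-t}$. This suggests that $t$ stops decreasing near $\log n$.

A planar coil would lie on top of itself, so the turns must use further dimensions to avoid one another. Controlling their interaction is the main task in the analysis.

## 5 CE Loss with Smoothed Targets

### 5.1 Very Weak Smoothing

At $\epsilon\asymp n^{-4}$, the frequency minimizing (4) is comparable to the grid spacing $\theta$. The winding number therefore increases in steps.

**Theorem 5.1** (Winding transitions)**.** *Suppose $\epsilon/(\kappa\theta^4)\to s^2$ with $s\in[0,\infty)$.*

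1. *If $s<2$, then $\mathbf L^\star_{ij}=t\cos(2\pi(i-j)/n)$ for all large $n$.*
2. *If $m(m-1)<s<m(m+1)$ for an integer $m\ge2$, then the rank of $\mathbf L^\star$ stays bounded and $\nu(\{\pm m\theta\})\to1$.*

In the second case, the top two principal components carry almost all the variance and go around a circle $m$ times. The first transition is at $\epsilon\sim4\kappa(2\pi/n)^4\approx520/n^4$. In particular, exact rank collapse does not require a sparse target.

### 5.2 The Coiled Regime

Our main result covers every $\epsilon$ between the two extreme scales.

**Theorem 5.2** (Frequency selection)**.** *Suppose $n^4\epsilon\to\infty$ and $n(1-\epsilon)\to\infty$. Define*

$$\omega_\star=\min\left\{\Big(\frac\epsilon\kappa\Big)^{1/4},\ \Big(\frac{\beta}{\log(n(1-\epsilon))}\Big)^{1/2}\right\}.$$

1. *(Norm) $t\,\omega_\star^2\to\beta$.*
2. *(Concentration) For every $\sigma>0$, we have $\nu\{\omega:\ ||\omega|-\omega_\star|>\sigma\omega_\star\}\to0$.*
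3. *(Exact band) For all large $n$, we have $a_\omega=0$ unless $0.6\,\omega_\star\le|\omega|\le1.28\,\omega_\star$.*

The proof splits the softmax distribution into a nearly Gaussian core, a nearly uniform background, and the mass on other turns of the coil. After rescaling $x=|\omega|/\omega_\star$, the slack in (2) is governed by $(x^2-1)^2$ minus a contribution from the other turns. That contribution is asymptotically at most $4/\pi^2$. Complementary slackness then confines the spectrum to $|x^2-1|\le2/\pi+o(1)$. The details are in Apps. A.2–A.4.

Since $n\omega_\star\to\infty$, the discarded modes include a growing number of the leading eigenvectors of the target. The next statement translates this into geometry.

**Corollary 5.3.** *Under the assumptions of Thm. 5.2:*

1. *(Locally a line) For each fixed $k$, $\|\mathbf w_{i+k}-\mathbf w_i\|\to\sqrt\beta\,|k|$.*
2. *(A coil at larger scales) For each fixed $B$, $\phi_k=\cos(k\omega_\star)+o(1)$ uniformly over $|k|\le B/\omega_\star$. The turns stay apart: $\|\mathbf w_{i+k}-\mathbf w_i\|^2\ge4\log t-O(1)$ whenever $|k|\ge1/\omega_\star$.*
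3. *(No linear memory of position) Any affine function of $\mathbf w_i$ explains at most a fraction $O(1/(n\omega_\star))$ of the variance of the index $i\in\{0,\dots,n-1\}$.*

For comparison, the unsmoothed circle explains a fraction tending to $6/\pi^2$. With fixed smoothing, nodes only about $\pi\sqrt{\log n}$ steps apart are nearly antipodal, and nodes twice as far apart are nearly parallel.

Although the spectrum concentrates in relative terms, it can occupy many neighbouring frequencies.

**Theorem 5.4** (Rank)**.** *Under the assumptions of Thm. 5.2, $\operatorname{rank}\mathbf L^\star\le n\omega_\star/4$ for large $n$. If $\epsilon\in(0,1)$ is fixed, there are $c,C>0$ such that, for large $n$,*

$$c\,n^{2/3}\le\frac{(\operatorname{tr}\mathbf L^\star)^2}{\|\mathbf L^\star\|_F^2}\le\operatorname{rank}\mathbf L^\star\le\frac{Cn}{\sqrt{\log n}} .$$

### 5.3 Almost Uniform Targets

Replacing CE by its quadratic approximation at zero predicts logits proportional to $\bar{\mathbf Y}_+$, the PSD part of the centered target. Its eigenvalues are proportional to $(\cos\omega)_+$ for $\omega\neq0$. We measure the quality of this prediction by

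$$\mathrm{align}=\frac{\langle\mathbf L^\star,\bar{\mathbf Y}_+\rangle}{\|\mathbf L^\star\|_F\|\bar{\mathbf Y}_+\|_F}.$$

**Theorem 5.5** (Range of the quadratic approximation)**.** *We have $\mathrm{align}\to1$ if and only if $n(1-\epsilon)\to0$. If $n(1-\epsilon)\to\infty$, then $\mathrm{align}\to0$.*

*Remark 5.6.* A dense target is therefore not enough to justify the quadratic approximation. Even at $\epsilon=0.99$, the prediction becomes orthogonal to the true optimum as the cycle grows.

## 6 Discussion and Limitations

On cycles, symmetry makes the optimal features Fourier modes, but it does not make them the slowest modes. A small change of the target can preserve the order of all its eigenvalues and still remove its leading eigenvectors from the embedding.

Our results concern global optima and are asymptotic. For fixed $\epsilon$, the large parameter is only $\log n$, so the results do not conflict with the spectra reported at $n=30$. They show that those spectra do not extrapolate to long cycles. We have not determined the exact growth of the rank between the bounds of Thm. 5.4, and we do not claim that the band edges in Thm. 5.2 are sharp. Training dynamics and other graphs remain open.

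## A Proofs

All sequences on $\mathbb Z_n$ are even, and $\langle f,h\rangle=\sum_kf_kh_k$. Positive constants $c,C$ may change between lines but do not depend on $n$.

We call $h$ *positive definite* (PD) if $\hat h\ge0$ on $\Omega$. Equivalently, $h$ is a nonnegative combination of the sequences $\cos k\omega$, $\omega\in\Omega$. Products of PD sequences are PD. We use two further examples.

- Let $H$ be an even positive definite function on $\mathbb R$ that vanishes outside $(-n/2,n/2)$. Then $k\mapsto H(k)$ is PD on $\mathbb Z_n$, because its transform samples the nonnegative Fourier series of $H|_{\mathbb Z}$.
- The triangle $(1-|k|/\ell)_+$ is PD for every $\ell>0$. For $\ell\le n/2$, this is the previous example. For $\ell>n/2$, it is a convex combination of the constant $1$ and the triangle with $\ell=n/2$.

Fix a smooth, even, positive definite function $\eta:\mathbb R\to[0,1]$ that is supported in $[-1,1]$, is nonincreasing on $[0,\infty)$, and has $\eta(0)=1$. The normalized self-convolution of a smooth symmetric unimodal bump on $[-1/2,1/2]$ is one. For some $\gamma>0$,

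$$1-\eta(y)=\gamma y^2+O(y^4),\qquad 1-\eta(y)\ge c\min(y^2,1)\qquad(y\in\mathbb R).$$

### A.1 Proof of Lem. 3.1 and Elementary Bounds

The second derivative of $\mathcal L$ in a direction $\boldsymbol\Delta$ is the sum of the softmax variances of the columns of $\boldsymbol\Delta$. For symmetric $\boldsymbol\Delta$, it vanishes only when $\boldsymbol\Delta\in\mathbb R\mathbf 1\mathbf 1^\top$. The cyclic shifts of a feasible matrix are feasible and have the same loss and trace. Averaging them therefore strictly decreases the loss unless the matrix is circulant.

On PSD circulant matrices, the loss ignores the constant mode and is given by (3). This is at least $\epsilon t$, so a minimizer exists. Strict convexity makes it unique up to the constant mode. The derivative of (3) with respect to $a_\omega$ is $\hat p(\omega)-(1-\epsilon)\cos\omega$, which gives (2). The zero matrix violates (2) at $\omega=\theta$, so $t>0$. ∎

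For the remaining proofs, set

$$\delta=\frac{\epsilon}{1-\epsilon},\qquad\tau=n(1-\epsilon),\qquad u=\frac p{1-\epsilon},\qquad b=u_0e^{-t},\qquad z_k=(u_k-b)\phi_k .$$

Then $u_k=be^{t\phi_k}=u_0e^{-\psi_k}$, $\hat u(0)=1+\delta=n/\tau$, and $\sum_k\phi_k=0$. By (2), $\hat u(\omega)\geq\cos\omega$ on all of $\Omega$, with equality on $\operatorname{supp}\nu$. Hence

$$\langle u,h\rangle\ge h_1\quad\text{for every PD }h,\qquad\langle u,\phi\rangle=\phi_1.\tag{5}$$

**Lemma A.1.** *For every $n\geq5$ and $\epsilon\in(0,1)$:*

(a) *$z_k\ge0$ and $\sum_kz_k\le1$. In particular, $u_0(1-e^{-t})\le1$.*

(b) *$u_0\ge1/4$, $\ e^t\ge1+\tau/20$, and $1-e^{-t}\le\tau$.*

(c) *If $\chi$ is PD and $0\le\chi\le1$, then $\sum_kz_k(1-\chi_k)\le1-\chi_1+b\|\chi\|_1$.*

(d) *$\psi_k\le k^2\psi_1$ and $t\le\psi_1/(1-\cos\theta)$.*

*Proof.* (a) The two factors of $z_k$ have the same sign, and $\sum_kz_k=\phi_1$ by (5).

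(b) The exponential series shows that $u$ is PD, so $\hat u(\omega)\ge(\cos\omega)_+$. Also

$$\frac1n\sum_{\omega}(\cos\omega)_+=\frac1{2n}\sum_\omega|\cos\omega|\ge\frac1{2n}\sum_\omega\cos^2\omega=\frac14 .$$

Fourier inversion gives $u_0\ge1/4$. Separating the term $\omega=0$ gives $u_0\ge1/\tau+1/4-1/n$. Jensen's inequality gives $nb\le\sum_ku_k$, that is, $b\le1/\tau$. Thus $e^t=u_0/b\ge1+\tau/20$. The last bound follows from (a) and $u_0\ge1/\tau$.

(c) Apply (5) to $h=\phi\chi$ to get $\sum_ku_k\phi_k(1-\chi_k)\le\phi_1(1-\chi_1)$. Then add $-b\sum_k\phi_k(1-\chi_k)=b\sum_k\phi_k\chi_k$.

(d) Use $1-\cos k\omega\le k^2(1-\cos\omega)$, and $|\omega|\ge\theta$ on $\operatorname{supp}\nu$. ∎

**In Apps. A.2 and A.3 we assume only that $n\to\infty$ and $t\to\infty$.** By (b), this holds whenever $\tau\to\infty$. For large $n$, we then have $1/4\le u_0\le2$ and $b\le2e^{-t}$.

### A.2 Removing the Uniform Background

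Put

$$\ell=t^4,\qquad f_k=u_k\mathbb 1_{|k|\le\ell},\qquad G(\omega)=\hat f(\omega)-\cos\omega,\qquad g=G(0).$$

If $\ell\ge n/2$, then $f=u$.

**Lemma A.2.** *We have $\sum_k(1+|k|)f_k\le C$, and $u_k=O(t^{-4})$ for $|k|>\ell$. Moreover,*

$$G\ge-Ct^{-3}\ \text{ on }\Omega,\qquad|G|\le Ct^{-3}\ \text{ on }\operatorname{supp}\nu,\qquad\delta=nb+g+O(t^{-3}).\tag{6}$$

*Proof.* Let $\chi_k=(1-|k|/\ell)_+$. Lem. A.1(c) gives

$$\sum_kz_k\min(|k|,\ell)\le1+3b\ell^2\le2.\tag{7}$$

If $\phi_k\ge1/2$, then $u_k\ge2b$, and so $u_k\le4z_k$. Otherwise $u_k\le2e^{-t/2}$. Together with (7) and $u_0\le2$, this proves the first two claims.

Next apply (5) to $h_k=\chi_k\cos k\omega$. Since $|\langle u,h\rangle-\hat f(\omega)|\le\sum_k|k|f_k/\ell$, we obtain $G(\omega)\ge-C/\ell$.

Finally, write $u=f+b+bt\phi+r$. For $|k|\le\ell$, we have $|r_k|\le b(1+t)$. For $|k|>\ell$, the inequality $0\le e^y-1-y\le y(e^y-1)$, valid for all real $y$, gives $0\le r_k\le tz_k$. By (7), $\|r\|_1=O(t^{-3})$. Taking transforms yields

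$$1+\delta=\hat f(0)+nb+O(t^{-3}),\qquad\hat u(\omega)=\hat f(\omega)+nb\,a_\omega+O(t^{-3})\quad(\omega\ne0).$$

The first identity is the last claim of (6). The second gives $G\le Ct^{-3}$ on $\operatorname{supp}\nu$, since $\hat u(\omega)=\cos\omega$ there and $a_\omega\geq0$. ∎

Averaging (6) over frequencies gives

$$\langle f,h\rangle-h_1\ge-Ct^{-3}\quad\text{for every PD }h\text{ with }h_0=1,\tag{8}$$

$$\langle f,\psi\rangle-\psi_1=t\Big(g-\int G\,d\nu\Big)=tg+O(t^{-2}).\tag{9}$$

### A.3 The Quartic Optimality Condition

**Lemma A.3.** *We have $\psi_1\asymp1$, $\ g=O(t^{-2})$, and $\int\omega^4d\nu=O(t^{-2})$.*

*Proof.* Suppose $\psi_1\to0$ along a subsequence. By Lem. A.1(d), $z_k\ge1/4-o(1)$ for the five values $|k|\le2$. This contradicts $\sum_kz_k\le1$, so $\psi_1\geq c$.

For the upper bound, use (9) and $g\ge-Ct^{-3}$. Splitting according to whether $\psi_k\le|k|$, and using $ye^{-y}\le e^{-y/2}$, we get

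$$\psi_1\le\langle f,\psi\rangle+o(1)\le\sum_k|k|f_k+2\sum_ke^{-|k|/2}+o(1)\le C.$$

In particular, $t\le Cn^2$ by Lem. A.1(d).

We now compare $\psi$ with a profile that has the same edge length and a smaller norm. Set

$$M=\sigma\sqrt t,\qquad t'=\frac{\psi_1}{1-\eta(1/M)},\qquad\tilde\psi_k=t'\big(1-\eta(k/M)\big).$$

Choose the constant $\sigma>0$ small enough that $M\le n/2$ and $t'\le t/2$ for large $n$. Then $t'\asymp t$, and

$$\tilde\psi_1=\psi_1,\qquad\tilde\psi_k\ge k^2\psi_1-Ck^4/t,\qquad\tilde\psi_k\ge c\min(k^2,t).$$

Applying (8) to $\eta(k/M)$ gives $\langle f,\tilde\psi\rangle-\psi_1\le t'g+O(t^{-2})$. Subtracting (9),

$$\langle f,\tilde\psi-\psi\rangle+(t-t')g\le O(t^{-2}).$$

Where $\psi_k>\tilde\psi_k$, we have $f_k\le2e^{-c\min(k^2,t)}$. We also have $\psi_k-\tilde\psi_k\le Ck^4/t$ by Lem. A.1(d). Summed over $|k|\le t^4$, the negative terms of the inner product are thus $O(1/t)$ in total. Therefore

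$$f_2\,(\tilde\psi_2-\psi_2)_++(t-t')g\le C/t.$$

Since $g\ge-Ct^{-3}$ and $f_2\ge e^{-4\psi_1}/4\ge c$, it follows that $g=O(t^{-2})$ and $4\psi_1-\psi_2\le C/t$. The identity $4\psi_1-\psi_2=2t\int(1-\cos\omega)^2d\nu$ finishes the proof. ∎

Define $\bar\omega=(\int\omega^2d\nu)^{1/2}\ge\theta$. By Lem. A.3,

$$\psi_k=\tfrac12t\bar\omega^2k^2+O(k^4/t),\qquad t\bar\omega^2\asymp1.\tag{10}$$

Fix $y_0\in(0,1/2]$ small enough that $\psi_k\ge ck^2$ for $|k|\le K:=y_0/\bar\omega$. Note that $K\to\infty$ and $K<\min(\ell,n/2)$. We call $\{|k|\le K\}$ the *core*, and set

$$v_k=f_k\mathbb 1_{|k|>K},\qquad\alpha=\frac12\Big(\sum_{|k|\le K}k^2f_k-1\Big),\qquad\kappa_n=\frac1{24}\Big(\sum_{|k|\le K}k^4f_k-1\Big).$$

Every fixed moment of $f$ on the core is bounded. Let $H$ be a fixed smooth even function with bounded derivatives and $H(0)=1$, and let $h_k=H(k\bar\omega)$. Taylor expansion on the core gives

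$$\langle f,h\rangle-h_1=g+\alpha\bar\omega^2H''(0)+\kappa_n\bar\omega^4H^{(4)}(0)-\langle v,1-h\rangle+O(t^{-3}).\tag{11}$$

We also have the exact identity

$$G(\omega)=g-\alpha\omega^2+R_n(\omega)\,\omega^4-\sum_kv_k(1-\cos k\omega),\tag{12}$$

where $R_n(\omega)=\sum_{|k|\le K}k^4f_kE(k\omega)-E(\omega)$ and $E(y)=(\cos y-1+y^2/2)/y^4$. The function $E$ is bounded and continuous, with $E(0)=1/24$. Hence $R_n$ is uniformly bounded.

**Lemma A.4.** *The following hold:*

(a) *$\|v\|_1=O(t^{-2})$, $\ \alpha=O(t^{-1})$, and $\langle v,1-\phi\rangle=o(t^{-2})$.*

(b) *$u_0\to q_0$, $\ t\bar\omega^2\to\beta$, and $\kappa_n\to\kappa$. Moreover, $R_n$ converges uniformly on $[-\pi,\pi]$ to a positive continuous function whose value at $0$ is $\kappa$.*

(c) *$\operatorname{supp}\nu\subset[-C\bar\omega,C\bar\omega]$.*

*Proof.* (a) The sequence $v$ has at most $3t^4$ nonzero terms. Those with $\psi_k>8\log t$ therefore have total mass $O(t^{-4})$. Since $1-\phi_k=\psi_k/t\le2$,

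$$0\le\langle v,1-\phi\rangle\le\frac{8\log t}{t}\|v\|_1+O(t^{-4}).\tag{13}$$

Integrate (12) against $\nu$. By (6), (13) and Lem. A.3,

$$|\alpha|\bar\omega^2\le Ct^{-2}+o(1)\|v\|_1 .$$

Next use (8) and (11) with $H(y)=\eta(y/y_0)$, for which $h$ vanishes outside the core. This gives

$$\|v\|_1\le Ct^{-2}+C|\alpha|\bar\omega^2 .$$

These two inequalities and (13) prove (a).

(b) On the core, $f$ has mass $1+g-\|v\|_1\to1$ and second moment $1+2\alpha\to1$. Take any subsequence along which $u_0\to u_\infty$ and $t\bar\omega^2\to\beta'>0$. By (10) and dominated convergence, $u_\infty e^{-\beta'k^2/2}$ is a probability distribution on $\mathbb Z$ with variance $1$. It must be $q$, which proves the three limits.

Dominated convergence also gives $R_n(\omega)\to(\hat q(\omega)-\cos\omega)/\omega^4$ uniformly. The limit is continuous and equals $\kappa$ at $0$. It is positive elsewhere because

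$$\hat q(\omega)-\cos\omega=\sum_kq_k\big[k^2(1-\cos\omega)-(1-\cos k\omega)\big]\ge4q_2(1-\cos\omega)^2 .$$

Here every bracket is nonnegative, and we kept only $k=\pm2$.

(c) By (12), (a) and (b), $G(\omega)\ge c\omega^4-C\omega^2/t-C/t^2$. On $\operatorname{supp}\nu$, (6) then forces $\omega^2=O(1/t)$. ∎

Now rescale by setting

$$x=\frac{|\omega|}{\bar\omega},\qquad\zeta=\frac g{\kappa\bar\omega^4},\qquad\xi=\frac\alpha{\kappa\bar\omega^2},\qquad\mu=\frac v{\kappa\bar\omega^4},\qquad P_n(x)=x^4-\xi x^2+\zeta.$$

The quantities $\zeta$, $\xi$ and $\|\mu\|_1$ are bounded. Uniformly for bounded $x$,

$$\frac{G(\omega)}{\kappa\bar\omega^4}=P_n(x)-\sum_k\mu_k(1-\cos k\omega)+o(1),\qquad\langle\mu,1-\phi\rangle\to0.\tag{14}$$

The sum in (14) is nonnegative, and its $\nu$-average is $\langle\mu,1-\phi\rangle$. Combining this with (6) and Lem. A.4(c) gives

$$P_n(x)\ge-o(1)\ \text{ for }\omega\in\Omega\text{ with }x\text{ bounded},\qquad\int P_n(x)\,d\nu\to0,\tag{15}$$

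$$\delta=nb+\kappa\bar\omega^4\big(\zeta+o(1)\big).\tag{16}$$

**Lemma A.5.** *If $n\bar\omega$ is bounded, then so is $n^4\epsilon$. If $n\bar\omega\to\infty$, then $\xi\to2$, $\zeta\to1$, the law of $x$ under $\nu$ converges to the point mass at $1$, and $n^4\epsilon\to\infty$.*

*Proof.* If $n\bar\omega$ is bounded, then $t\asymp n^2$. So $nb$ is exponentially small, and (16) gives $\epsilon\le\delta=O(n^{-4})$.

Suppose $n\bar\omega\to\infty$. Take any subsequence along which $P_n$ converges to a polynomial $P$ and the law of $x$ converges. The rescaled frequency grid becomes dense, so (15) gives $P\ge0$ on $[0,\infty)$.

By Lem. A.4(c), the limit law has second moment $1$. By (15), it is supported on zeros of $P$. Thus $P$ has a zero $x_0>0$. Since $P$ is a monic quadratic in $x^2$ and is nonnegative near $x_0$, it equals $(x^2-x_0^2)^2$. The limit law is then the point mass at $x_0$, and so $x_0=1$.

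Finally, (16) gives $\delta\ge(1-o(1))\kappa\bar\omega^4$. Hence $n^4\delta\to\infty$, or equivalently $n^4\epsilon\to\infty$. ∎

### A.4 Proof of Thm. 5.2

Here $t\to\infty$ by Lem. A.1(b). Applying Lem. A.5 to subsequences shows that $n\bar\omega\to\infty$.

**Parts 1 and 2.** Let $t_1=\beta\sqrt{\kappa/\delta}$ and $t_2=\log(n/\delta)$, so that $t_2\geq\log\tau\to\infty$. Divide (16) by $\delta$. By Lems. A.4 and A.5,

$$1=(q_0+o(1))\,e^{t_2-t}+(1+o(1))\,(t_1/t)^2 .$$

Neither term exceeds $1$, so $t\ge(1-o(1))\max(t_1,t_2)$. If $t\ge(1+\sigma)\max(t_1,t_2)$ along a subsequence for some $\sigma>0$, the right side would be at most $(1+\sigma)^{-2}+o(1)$. Hence $t\sim\max(t_1,t_2)$.

Let $t_\star=\beta/\omega_\star^2=\max\{\beta\sqrt{\kappa/\epsilon},\log\tau\}$, which tends to infinity. We have

$$t_1=\beta\sqrt{\kappa/\epsilon}+O(1),\qquad t_2=\log\tau+\log(1/\epsilon),\qquad\log(1/\epsilon)=O(\log t_\star).$$

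Therefore $t\sim t_\star$ and $\bar\omega\sim\omega_\star$. This proves part 1, and part 2 follows from Lem. A.5.

**Part 3.** We first show that

$$\limsup\|\mu\|_1\le2/\pi^2.\tag{17}$$

Fix $y_1\in(y_0,2\pi)$. By Lem. A.5, $\phi_k=\cos(k\bar\omega)+o(1)\le1-c$ uniformly for $y_0\le|k|\bar\omega\le y_1$. By (14), the mass of $\mu$ on this range tends to zero.

For a fixed large $B$, take $H(y)=\eta(y/B)\cos y$. The sequence $h_k=H(k\bar\omega)$ is PD as soon as $B/\bar\omega\le n/2$. Its derivatives satisfy

$$H''(0)=-1-\frac{2\gamma}{B^2},\qquad H^{(4)}(0)=1+\frac{12\gamma}{B^2}+O(B^{-4}).$$

Since $\zeta\to1$ and $\xi\to2$, (8) and (11) yield

$$\limsup\,\langle\mu,1-h\rangle\le1+2H''(0)+H^{(4)}(0)=\frac{8\gamma}{B^2}+O(B^{-4}).$$

On the other hand, $1-H\ge0$ everywhere. For $|y|\ge y_1$, monotonicity of $\eta$ gives

$$1-H(y)\ge1-\eta(y_1/B)=\frac{\gamma y_1^2}{B^2}+O(B^{-4}).$$

Letting $B\to\infty$, we get $\limsup\|\mu\|_1\le8/y_1^2$. Letting $y_1\uparrow2\pi$ proves (17).

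On $\operatorname{supp}\nu$, the variable $x$ is bounded and $G=o(\bar\omega^4)$. Thus (14) and (17) give, uniformly on the support,

$$(x^2-1)^2\le2\|\mu\|_1+o(1)\le4/\pi^2+o(1).$$

Since $\sqrt{1-2/\pi}>0.6$, $\sqrt{1+2/\pi}<1.28$ and $\bar\omega\sim\omega_\star$, part 3 follows. ∎

### A.5 Proof of Thm. 5.1

Again $t\to\infty$. Since $n^4\epsilon$ is bounded, Lem. A.5 shows that $\bar\omega\asymp\theta$, and so $t\asymp n^2$. By Lem. A.4(c), $\nu$ is supported on $\{\pm j\theta:1\le j\le J\}$ for a fixed $J$. The rank is therefore bounded.

Take any subsequence along which $\bar\omega/\theta$, $\xi$, $\zeta$ and the weights $\nu(\{\pm j\theta\})$ converge. The term $nb$ in (16) is exponentially small, so

$$(\bar\omega/\theta)^4P_n(j\theta/\bar\omega)\to Q(j):=j^4-\xi'j^2+s^2$$

for some $\xi'$. By (15), $Q(j)\ge0$ for every integer $j\ge1$, with equality whenever $j$ has positive limiting weight. Any such $j$ minimizes $F(j)=j^2+s^2/j^2$ over the positive integers, and $\xi'$ is the minimum value. Now

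$$F(j+1)-F(j)=(2j+1)\Big(1-\frac{s^2}{j^2(j+1)^2}\Big).$$

The minimizer is therefore unique: it is $1$ in case 1 and $m$ in case 2. This proves part 2.

In case 1, we have $\phi_k=\cos k\theta+o(1)$ uniformly in $k$. So $\phi_k\le1-c$ outside the core, and (14) gives $\|\mu\|_1\to0$. Using (14) again, $G(j\theta)/(\kappa\theta^4)\to Q(j)>0$ for $2\le j\le J$. By (6), none of these frequencies lies in $\operatorname{supp}\nu$ for large $n$. ∎

### A.6 Proofs of Cor. 5.3 and Thm. 5.4

**Cor. 5.3.** Part 1 follows from (10) and Lem. A.4(b). The formula for $\phi_k$ in part 2 follows from Thm. 5.2(2). If $|k|\ge1/\omega_\star$, then $k$ lies outside the core for large $n$. Lems. A.2 and A.4(a) then give $u_k=O(t^{-2})$, so $2\psi_k\ge4\log t-O(1)$.

For part 3, the squared modulus of the Fourier coefficient of $(0,1,\dots,n-1)$ at $j\theta\ne0$ is $n^2/(4\sin^2(\pi j/n))\asymp n^4/j^2$. The modes with $|j|\ge j_0$ thus carry a fraction $O(1/j_0)$ of its variance. The nonconstant part of an affine probe lies in the range of $\mathbf L^\star$. By Thm. 5.2(3), it contains only modes with $|j|\ge0.6\,n\omega_\star/(2\pi)$. ∎

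**Thm. 5.4.** The band in Thm. 5.2(3) contains at most $0.68\,n\omega_\star/\pi+2$ frequencies, which gives both upper bounds. The middle inequality is Cauchy–Schwarz.

For the lower bound, fix $\epsilon$. Then (16) gives $nb\to\delta>0$. Apply Lem. A.1(c) with $\chi_k=\eta(k/M)$ and $M=n^{1/3}$:

$$\sum_{|k|\ge M}z_k\le CM^{-2}+3bM\le Cn^{-2/3}.$$

For $t\ge1$ and $|y|\le1$, we have $y(e^{ty}-1)\ge y^2/2$. Thus $z_k\ge b\phi_k^2/2$, and

$$\sum_k\phi_k^2\le3M+Cn^{-2/3}/b\le Cn^{1/3}.$$

By Parseval's identity,

$$\frac{(\operatorname{tr}\mathbf L^\star)^2}{\|\mathbf L^\star\|_F^2}=\frac1{\sum_\omega\nu(\omega)^2}=\frac n{\sum_k\phi_k^2}\ge cn^{2/3}.\qquad∎$$

### A.7 Proof of Thm. 5.5

**The case $\tau\to\infty$.** Since $\|\bar{\mathbf Y}_+\|_F\asymp\sqrt n\,\|\bar{\mathbf Y}_+\|_{\rm op}$, we have $\mathrm{align}\le C\sqrt{\operatorname{rank}(\mathbf L^\star)/n}$. Whenever $t\to\infty$, Lem. A.4(c) gives $\operatorname{rank}\mathbf L^\star=o(n)$, and so $\mathrm{align}\to0$. By Lem. A.1(b), this applies when $\tau\to\infty$.

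**A fixed-point equation.** Put $a_0=0$, and let $a^{*j}$ denote convolution powers on $\Omega$, with addition modulo $2\pi$. Expanding $u=be^{t\phi}$ gives, for $\omega\ne0$,

$$\hat u(\omega)=S(\omega)+D(\omega),\qquad S:=nb\,a,\qquad D:=nb\sum_{j\ge2}\frac{a^{*j}}{j!}\ge0 .$$

The optimality conditions (2) become

$$S(\omega)=\big(\cos\omega-D(\omega)\big)_+\qquad(\omega\neq0).\tag{18}$$

In particular, $0\le S\le1$. Since $\|a^{*j}\|_\infty\le t^{j-1}\|a\|_\infty$, it follows that $\|D\|_\infty\le\sum_{j\ge2}t^{j-1}/j!$.

**Sufficiency.** If $\tau\to0$, then $t\to0$ by Lem. A.1(b). So (18) gives $S(\omega)=(\cos\omega)_++o(1)$ uniformly over $\omega\neq0$, and $\mathrm{align}\to1$.

**Necessity.** Suppose $\mathrm{align}\to1$ while $\tau\ge\tau_0>0$ along a subsequence. Then $t$ is bounded above by the first paragraph, and bounded away from zero by Lem. A.1(b). Lem. A.1(a,b) now gives $b\asymp1$.

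The function $S$ takes values in $[0,1]$ and has mean $bt\asymp1$ on $\Omega$. The alignment assumption therefore provides numbers $\lambda_n\asymp1$ such that

$$\frac1n\sum_\omega\big(S(\omega)-\lambda_n(\cos\omega)_+\big)^2\to0.\tag{19}$$

By Cauchy–Schwarz, uniformly for $|\omega|\le\pi/2$,

$$D(\omega)\ge\frac1{2bn}\sum_{\omega'}S(\omega')S(\omega-\omega')=\frac{\lambda_n^2}{4\pi b}\int_{-\pi}^{\pi}(\cos y)_+(\cos(\omega-y))_+\,dy+o(1)\ge c .$$

Then (18) makes $S$ vanish wherever $0<\cos\omega<c$. This contradicts (19). ∎
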